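# Maximin-Projection Learning against Arbitrary Treatment Regimes under Spherical Covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** Maximin-projection learning merges the optimal treatment regimes of several patient groups into one linear regime. Its known maximin properties compare it only with other linear regimes. We compare it with all regimes, including nonlinear and randomized ones. Suppose that the groups share a spherical covariate distribution with no atom at the origin, have a common intercept, and have coefficient vectors of equal length. We prove that its worst-group probability of a wrong decision is at most 3/2 times the smallest possible, in every dimension and for any number of groups. The constant 3/2 is sharp. Under the same conditions, we allow the treatment contrast to be an unknown odd, nondecreasing function of the linear index. The regime remains maximin in value among linear regimes. If the function is concave on the positive half-line, the worst-group regret is within a factor 2.1 of the minimum over all regimes, and within the sharp factor 3/2 for three groups. For linear contrasts, we remove the conditions on intercepts and lengths, identify an exactly maximin regime, and show that the original maximin property fails without sphericity.

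*Keywords:* Heterogeneity; Majority vote; Maximin-projection learning; Optimal treatment regime; Single-index model; Spherical distribution.

## 1. Introduction

The best treatment for a patient with given covariates can differ between hospitals or enrolment periods. When one regime has to serve several such groups, it is natural to judge it by the group that it serves worst. Two common criteria are the percentage of correct decisions (PCD) and the value difference (VD) relative to treating nobody.

Shi, Song, Lu and Fu (2018), hereafter SSLF, proposed maximin-projection learning for this problem. It builds on the maximin correlation of Avi-Itzhak et al. (1995) and the maximin effects of Meinshausen and Bühlmann (2015). Theorems 1–4 of SSLF show that the resulting regime maximizes the smallest PCD and the smallest VD among linear regimes. They assume a common spherical covariate distribution, linear contrasts and a common marginal treatment effect. For the PCD they also assume coefficient vectors of equal length. Their Section 7.2 leaves open the cases of unequal marginal effects and of contrasts that are monotone functions of the index.

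Restricting the competitors to linear regimes matters. Even when each group has a linear optimal regime, a majority vote of these regimes can beat every linear regime, as we show in Section 2.2. The results of SSLF therefore do not determine how far their regime is from the best one.

Later work has addressed inference for maximin effects (Guo, 2024), robust estimation of treatment effects across sites or outcome domains (Zhang et al., 2024; Lu et al., 2026), and robust policy learning from several sources (Carranza and Athey, 2025; Cui et al., 2026). An unrestricted maximin regime can generally be described by thresholding a least favourable mixture of contrasts, an idea that goes back to Wald (1950). This description does not bound the loss from using a linear regime. The closest comparison that we know is that of Gilad-Bachrach et al. (2004), who bound the error of one linear classifier by a constant times that of the Bayes vote. Their error is averaged over a posterior distribution, whereas ours is maximized over an arbitrary set of groups. Baharav et al. (2026) aggregate linear ranking rules under a proportionality criterion.

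In this paper, we bound the loss of the maximin-projection regime against all regimes. We first keep the conditions that SSLF use for the PCD, and exclude an atom at the origin. Theorem 1 shows that the worst-group error is at most 3/2 times the optimum, and that this is sharp. Theorem 2 extends the value guarantee to unknown odd monotone links, with a dimension-free bound against all regimes when the link is concave on the positive half-line. For linear contrasts and spherical covariates, Theorem 3 gives a maximin regime with unequal marginal effects. Theorem 4 shows that the value guarantee of SSLF characterizes sphericity. The last two theorems follow from classical arguments, and the main work is in the first two.

Section 2 gives the model and an example. Section 3 states the results and the geometry behind them. Section 4 treats estimated coefficients, and Section 5 discusses what remains open. Proofs are in Sections A–D.

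## 2. Preliminaries and a toy example

### 2.1. Preliminaries

There are $G$ groups. In group $g$, the response $Y_g$, the binary treatment $A_g$ and the covariates $X_g\in\mathbb R^s$, $s\ge2$, satisfy

$$Y_g=h_g(X_g)+A_gC_g(X_g)+e_g,\qquad C_g(x)=Q(\beta_g^Tx+c_g),$$

where $\mathrm E(e_g\mid X_g,A_g)=0$. We make the usual consistency and unconfoundedness assumptions, so that $C_g$ is the conditional treatment effect. All $X_g$ are distributed as one vector $X$, and $\mathrm E|C_g(X)|<\infty$.

The function $Q$ is a *link*, by which we mean that it is odd, nondecreasing, and positive on $(0,\infty)$. A link is *saturating* if it is also concave on $(0,\infty)$. Examples are the identity, $\tanh z$, the centred probit $2\Phi(z)-1$, a truncated identity, and $\operatorname{sign}(z)$. The main results of SSLF concern the identity link.

A *regime* is a measurable map $d:\mathbb R^s\to[0,1]$ giving the probability of treatment 1. The *linear regimes* are $d_{\beta,c}(x)=I(\beta^Tx+c>0)$, with $\|\beta\|=1$ and $c\in[-\infty,\infty]$. Norms are Euclidean, and $z_+=\max(z,0)$. The optimal regime in group $g$ is $d_g(x)=I(\beta_g^Tx+c_g>0)$. Define

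$$\mathrm{VD}_g(d)=\mathrm E\{C_g(X)d(X)\},\qquad R_g(d)=\mathrm E\,C_g(X)_+-\mathrm{VD}_g(d),$$

$$\mathrm{Err}_g(d)=1-\mathrm{PCD}_g(d)=\mathrm E|d(X)-d_g(X)|.$$

We call $R_g$ the regret. We use two conditions.

**(A1)** $X$ is spherical, that is, its law is invariant under orthogonal maps, and $\Pr(X=0)=0$.

**(A2)** $c_1=\cdots=c_G=c_0$ and $\|\beta_1\|=\cdots=\|\beta_G\|>0$.

Under (A1), every hyperplane has probability zero. Under (A1) and (A2), $\mathrm{Err}_g$ is therefore the regret for the sign link. Moreover, $\mathrm E\,C_g(X)_+$ does not depend on $g$, so maximizing $\min_g\mathrm{VD}_g$ is the same as minimizing $\max_gR_g$.

Let $b$ be the point of smallest norm in the convex hull of the $\beta_g$. Fix a representation

$$b=\sum_{g\in K}w_g\beta_g,\qquad w_g>0,\quad \sum_{g\in K}w_g=1.$$

The optimality conditions for $b$ are

$$b^T\beta_g\ge\|b\|^2\ \text{ for all } g,\quad\text{with equality for } g\in K. \tag{1}$$

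For a common intercept $c_0$, the *maximin-projection regime* is

$$d^M(x)=I(b^Tx+c_0>0).$$

This is the regime of SSLF. Indeed, if $b\ne0$, then $\min_g\beta^T\beta_g\le\beta^Tb\le\|b\|$ whenever $\|\beta\|\le1$, and (1) shows that $\beta^M=b/\|b\|$ attains this bound. If $b=0$, the regime gives everyone the same treatment. In neither case does it depend on $Q$ or on the radial distribution of $X$.

Let $m$ be the dimension of $L=\operatorname{span}\{\beta_g-b:g\in K\}$. Then $m\le G-1$. By (1), $L$ is orthogonal to $b$, so $m\le s-1$ when $b\ne0$.

### 2.2. A toy example

Assume (A1), and take $s\ge3$, $G=3$ and $c_0=0$. Let $v_1,v_2,v_3$ be coplanar unit vectors at mutual angles $2\pi/3$, and let $u$ be a unit vector orthogonal to them. Put

$$\beta_g=u\cos\theta+v_g\sin\theta,\qquad 0<\theta\le\pi/2. \tag{2}$$

Two linear regimes with zero intercept and angle $\phi$ between their directions disagree with probability $\phi/\pi$. Since $b=u\cos\theta$, we have $\mathrm{Err}_g(d^M)=\theta/\pi$ in each group.

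The angle $\phi$ between two of the $\beta_g$ satisfies $\sin(\phi/2)=(\sqrt3/2)\sin\theta$. Let $d^V$ be the majority vote of $d_1,d_2,d_3$. Two groups disagree exactly when one of them is outvoted. Hence

$$\mathrm{Err}_g(d^V)=\frac{\phi}{2\pi}=\frac1\pi\arcsin\Big(\frac{\sqrt3}{2}\sin\theta\Big).$$

By the triangle inequality, no regime has a smaller worst-group error.

Table 1: Worst-group PCD in example (2)

| $\theta$ | 30° | 60° | 80° | 90° |
|---|---|---|---|---|
| $d^M$ | 0.833 | 0.667 | 0.556 | 0.500 |
| $d^V$ | 0.857 | 0.730 | 0.675 | 0.667 |
| Ratio of errors | 1.17 | 1.23 | 1.37 | 1.50 |

The ratio tends to 3/2 as $\theta\to\pi/2$. It equals 3/2 at $\theta=\pi/2$, a configuration that is also available when $s=2$. Theorem 1 shows that no other dimension, number of groups or common intercept gives a larger ratio.

## 3. Maximin-projection learning among all regimes

### 3.1. Statistical interpretation

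**THEOREM 1 (SHARP BOUND FOR THE PCD).** *Assume (A1) and (A2). For every regime $d$,*

$$\max_g\mathrm{Err}_g(d^M)\le\frac32\max_g\mathrm{Err}_g(d),\qquad \min_g\mathrm{PCD}_g(d^M)\ge\min_g\mathrm{PCD}_g(d)-\frac16 .$$

*For each distribution satisfying (A1), both bounds are attained with three groups.*

**REMARK 3.1.** When $c_0=0$, rescaling a $\beta_g$ does not change $d_g$. Theorem 1 then applies to arbitrary nonzero coefficient vectors, provided that they are normalized before $b$ is computed.

For general links, put $\kappa_0=\kappa_1=1$ and

$$\kappa_m=\frac{\int_0^1\{1-y^{2/(m-1)}\}^{-1/2}\,dy}{2\int_0^{1/2}\{1-y^{2/(m-1)}\}^{-1/2}\,dy},\qquad m\ge2. \tag{3}$$

**THEOREM 2 (VALUE UNDER AN UNKNOWN LINK).** *Assume (A1) and (A2).*

*(a) For every link, $d^M$ maximizes $\min_g\mathrm{VD}_g$ among linear regimes. If $b\ne0$, then for each fixed $c$ the direction $\beta^M$ maximizes $\min_g\mathrm{VD}_g(d_{\beta,c})$ over unit vectors $\beta$.*

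*(b) For every saturating link and every regime $d$,*

$$\max_gR_g(d^M)\le\kappa_m\max_gR_g(d).$$

*If $m\le1$, this holds for every link.*

*(c) We have $\kappa_2=3/2$, $\kappa_3=1+2^{-1/2}$, and $\kappa_m<2.1$ for all $m$. The constant $\kappa_2$ is the best possible over saturating links.*

**REMARK 3.2.** One regime satisfies these bounds for all the stated links simultaneously, whereas the competitor $d$ may depend on the link. With two groups, $d^M$ is exactly maximin among all regimes. With three groups, or with $s=3$ and $b\neq0$, the factor is at most 3/2 for every saturating link. For the sign link, part (a) recovers Theorems 1 and 3 of SSLF under (A1).

For the identity link we can dispense with (A2). For $\nu$ in the probability simplex of $\mathbb R^G$, write $\beta_\nu=\sum_g\nu_g\beta_g$ and $c_\nu=\sum_g\nu_gc_g$. With $X^{(1)}$ the first coordinate of $X$, define

$$\Psi(r,c)=\mathrm E(rX^{(1)}+c)_+,\quad \mu(c)=\mathrm E\{X^{(1)}I(X^{(1)}>-c)\},\quad P(c)=\Pr(X^{(1)}>-c).$$

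**THEOREM 3 (UNEQUAL MARGINAL EFFECTS).** *Assume (A1), $\mathrm E\|X\|<\infty$ and $Q(z)=z$. Let the $\beta_g$ and $c_g$ be arbitrary. Let $\bar\nu$ minimize the convex function $\Psi(\|\beta_\nu\|,c_\nu)$ over the simplex, and put $\bar\beta=\beta_{\bar\nu}$ and $\bar c=c_{\bar\nu}$.*

*(a) The regime $\bar d(x)=I(\bar\beta^Tx+\bar c>0)$ maximizes $\min_g\mathrm{VD}_g$ among all regimes. It is the almost surely unique maximizer if $(\bar\beta,\bar c)\ne0$.*

*(b) If $\bar\beta\ne0$ and $c^*=\bar c/\|\bar\beta\|$, then $\bar\beta/\|\bar\beta\|$ solves*

$$\max_{\|\beta\|\le1}\ \min_g\ \{\mu(c^*)\beta^T\beta_g+P(c^*)c_g\}.$$

*(c) If all the $c_g$ are equal, then $d^M$ maximizes $\min_g\mathrm{VD}_g$ among all regimes.*

**REMARK 3.3.** Part (b) is the program of SSLF with one offset for each group. Their Section 7.2 suggests instead projecting the augmented vectors $(\beta_g^T,c_g)$, and notes that this loses the maximin interpretation. The loss can be substantial. Take $X$ standard normal, $\beta_1=\beta_2=(1,0,\ldots,0)^T$, and $c_1=-c_2=1$. The augmented projection gives $I(x^{(1)}>0)$, with worst-group VD $-0.101$. Theorem 3 gives $I(x^{(1)}>1)$, with worst-group VD $0.083$.

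The next two results show the role of the assumptions.

**THEOREM 4 (NECESSITY OF SPHERICITY).** *Let $Q(z)=z$ and $\mathrm E\|X\|<\infty$. If $X$ is not spherical, there are two groups satisfying (A2), with $b\ne0$, for which $\min_g\mathrm{VD}_g(d^M)<0$. Thus $d^M$ is worse than treating nobody.*

**PROPOSITION 1.** *(a) Let $X$ be standard normal in $\mathbb R^3$, and let $Q$ be any link that is not linear, with $\mathrm E|Q(X^{(1)})|<\infty$. In example (2), $d^M$ is not maximin in VD among all regimes when $\theta$ is sufficiently close to $\pi/2$.*

*(b) No finite constant can replace $\kappa_2$ in Theorem 2(b) if all links are allowed.*

*(c) Without (A2), some linear regime always has worst-group error at most twice the optimum. The factor 2 cannot be reduced, even under (A1) with three groups and a common intercept.*

### 3.2. Geometrical characterization

Assume (A1) and (A2). After rescaling $Q$ and $c_0$, which leaves $d^M$ unchanged, we may take $\|\beta_g\|=1$. Write $\|b\|=\cos\theta$, with $\theta\in[0,\pi/2]$. If $m=0$, then (1) forces all the $\beta_g$ to equal $b$, and $d^M$ has zero regret. Otherwise,

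$$\beta_g=b+v_g\sin\theta\quad(g\in K),\qquad v_g\in L,\quad\|v_g\|=1,\quad\sum_{g\in K}w_gv_g=0. \tag{4}$$

**LEMMA 1.** *For unit vectors $u$ and $\beta$ at angle $\phi$, the expectation $\mathrm E\{Q(\beta^TX+c_0)d_{u,c}(X)\}$ is a function $V(\phi,c)$ that is nonincreasing in $\phi\in[0,\pi]$. Consequently $R_g(d^M)=\max_jR_j(d^M)$ for every $g\in K$.*

Let $U$ be uniform on the unit sphere of $L$, and put $\xi_g=v_g^TU$ for $g\in K$. These variables share one symmetric distribution, and we write $\xi$ for a variable with that distribution. The next lemma reduces the comparison with all regimes to an inequality on this sphere.

**LEMMA 2.** *Let $m\ge1$ and $\kappa\ge1$, and let $\nu$ be a probability vector on $K$. Suppose that for all $t\ge0$ and $\sigma>0$,*

$$\mathrm E\Big[\sum_{g\in K}\nu_gQ\{\sigma(\xi_g-t)\}\Big]_+\le\Big(1-\frac1\kappa\Big)\,\mathrm E\big[Q\{\sigma(\xi-t)\}\big]_+ . \tag{5}$$

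*Then $\max_gR_g(d^M)\le\kappa\max_gR_g(d)$ for every regime $d$.*

For the sign link, (5) bounds the majority margin in a family of congruent spherical caps. We control this margin through the pairwise overlaps of the caps.

**LEMMA 3.** *Let $m\ge2$ and $t\ge0$. For unit vectors $v,v'\in L$ at angle $\phi$, put $\psi(\phi)=\Pr(v^TU>t,\ v'^TU>t)$. Let $p=\psi(0)$ and $q=\psi(2\pi/3)$. Then $\psi$ is nonincreasing, $p\le1/2$, and*

$$\psi(\phi)\le p-\tfrac23(p-q)(1-\cos\phi),\qquad 0\le\phi\le2\pi/3, \tag{6}$$

$$q\le\tfrac23p^2. \tag{7}$$

For other links we use the identity $\sum_gw_g\xi_g=0$. It allows us to subtract any linear function from the link.

**LEMMA 4.** *For $m\ge2$, every saturating link $Q$ and every $t\ge0$,*

$$\mathrm E\Big\{\sum_{g\in K}w_gQ(\xi_g-t)\Big\}_+\le\Big(1-\frac1{\kappa_m}\Big)\,\mathrm E\,Q(\xi-t)_+ .$$

**REMARK 3.4.** Three ingredients of the proof of Theorem 1 are familiar. Comparing a diameter with a circumradius goes back to Jung (1901). Bounding an angle by an affine function of its cosine is the device of Goemans and Williamson (1995). Second moments of a vote were used by Lacasse et al. (2007). The additional steps are a division into two cases at the angle $2\pi/3$, which gives the exact constant, and inequality (7), which covers every intercept and radial distribution.

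## 4. Estimated regimes

With zero intercepts, the guarantee for the PCD passes to estimated coefficients without any linear independence condition.

**COROLLARY 1.** *Assume (A1), and let $c_g=0$ and $\beta_g\ne0$ for all $g$. Let $\hat\beta_g$ be unit vectors with $\angle(\hat\beta_g,\beta_g)\le\delta$. Let $\hat b$ be the point of smallest norm in their convex hull, and put $\hat d^M(x)=I(\hat b^Tx>0)$. Then*

$$\max_g\mathrm{Err}_g(\hat d^M)\le\frac32\inf_d\max_g\mathrm{Err}_g(d)+\frac{2\delta}{\pi}.$$

The inequality is deterministic. With a fixed number of groups, root-$n$ consistent estimators of the directions therefore give a remainder of order $O_p(n^{-1/2})$.

## 5. Discussion

Under (A1) and (A2), the cost of maximin-projection learning relative to the best regime is bounded independently of the dimension and the number of groups. No regime improves on it in value when the link is linear. The worst-case factor for the probability of a wrong decision is exactly 3/2.

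We have not determined the best constant for general saturating links when $m\ge3$. The toy example and Theorem 2 place the best dimension-free constant between 3/2 and 2.1, and we do not claim that $\kappa_m$ is sharp for $m\ge3$. Our bounds for nonlinear links also require equal coefficient lengths and a common intercept. Proposition 1(c) shows that the constant 3/2 does not survive without the first of these conditions.

## A. Proofs of lemmas 1 and 2

*Proof of lemma 1.* Project $X$ onto a plane containing $u$ and $\beta$, and condition on the length of the projection. The projection is then uniform on a circle. On that circle, $d_{u,c}$ is the indicator of an arc centred at the direction $u$. Since $Q$ is nondecreasing, $Q(\beta^TX+c_0)$ is a constant plus a nonnegative mixture of indicators of arcs centred at the direction $\beta$. The overlap of two arcs of given lengths is nonincreasing in the angle between their centres. The law of the length of the projection does not depend on the plane, so the first claim follows.

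If $b\ne0$, then (1) gives $\angle(\beta^M,\beta_g)\le\theta$, with equality on $K$. If $b=0$, then $d^M$ is constant and has the same regret in every group. This proves the second claim. ∎

*Proof of lemma 2.* Let $X_L$ be the projection of $X$ onto $L$. It is nonzero almost surely. By (A1), $U=X_L/\|X_L\|$ is uniform on the unit sphere of $L$ and independent of

$$Z_0=(X-X_L,\ \|X_L\|).$$

Both $T=b^TX+c_0$ and $\sigma=\|X_L\|\sin\theta>0$ are functions of $Z_0$. By (4),

$$C_g(X)=Q(T+\sigma\xi_g),\qquad g\in K.$$

Condition on $Z_0$ and put $t=|T|/\sigma$.

Suppose first that $T\le0$. Then $d^M=0$, and $d$ is a function $a(U)$ with values in $[0,1]$. The conditional regret of $d$ in group $g$ is

$$\mathrm E\big[Q\{\sigma(\xi-t)\}\big]_+-\mathrm E\big[a(U)\,Q\{\sigma(\xi_g-t)\}\big]. \tag{8}$$

The first term is the conditional regret of $d^M$.

Suppose next that $T>0$. Then $d^M=1$. We have

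$$(C_g)_+-C_gd=(-C_g)_+-(-C_g)(1-d),\qquad -C_g=Q\{\sigma(-\xi_g-t)\}.$$

Replacing $U$ by $-U$ and $d$ by $1-d$ gives (8) again, with the same interpretation of the first term.

In both cases, the $\nu$-average of the subtracted term in (8) is at most the left side of (5). The average conditional regret of $d$ is therefore at least $1/\kappa$ times that of $d^M$. Integrating over $Z_0$ and applying lemma 1, we obtain

$$\max_gR_g(d)\ge\sum_{g\in K}\nu_gR_g(d)\ge\kappa^{-1}\max_gR_g(d^M).\qquad∎$$

## B. Proof of theorem 1

*Proof of lemma 3.* Let $\rho$ be the length of the projection of $U$ onto a plane in $L$ containing $v$ and $v'$. For $z\ge0$, its square has survival function

$$H(z)=\Pr(\rho^2>z)=\begin{cases}(1-z)_+^{(m-2)/2},&m\ge3,\\ I(z<1),&m=2.\end{cases}$$

Since $(1-z-z')_+\le(1-z)_+(1-z')_+$, in both cases

$$H(z+z')\le H(z)H(z'). \tag{9}$$

Given $\rho$, the two events defining $\psi$ are arcs of half-width $\alpha=\arccos\min(t/\rho,1)\le\pi/2$. Their centres are at angle $\phi$, so their overlap has length $(2\alpha-\phi)_+$. Thus

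$$\psi(\phi)=\frac{\mathrm E(2\alpha-\phi)_+}{2\pi}=\frac1\pi\int_0^{(\pi-\phi)/2}H\Big(\frac{t^2}{\sin^2y}\Big)\,dy. \tag{10}$$

The first expression shows that $\psi$ is convex and nonincreasing, and that $p\le1/2$.

By convexity, $\psi(\phi)\le p-(p-q)\,3\phi/(2\pi)$ on $[0,2\pi/3]$. On this interval $\tan(\phi/2)\le\phi$, because the tangent is convex and $\sqrt3<2\pi/3$. Hence $(1-\cos\phi)/\phi$ is nondecreasing there, which gives

$$\tfrac23(1-\cos\phi)\le\frac{3\phi}{2\pi}.$$

This proves (6).

To prove (7), let $\zeta,\zeta_1,\zeta_2$ be independent and uniform on $(0,\pi/2)$. By (10),

$$2p=\mathrm E\,H\Big(\frac{t^2}{\sin^2\zeta}\Big),\qquad 6q=\mathrm E\,H\Big(\frac{t^2}{\sin^2(\zeta/3)}\Big).$$

We need two elementary facts. First, $\min(\zeta_1,\zeta_2)$ is stochastically larger than $\zeta/2$, because $(1-2y/\pi)^2\ge(1-4y/\pi)_+$ on $[0,\pi/2]$. Second,

$$\sin(\zeta/2)\ge\sqrt2\,\sin(\zeta/3).$$

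Indeed, with $z=\zeta/6$, the ratio of the two sines is $2\cos z-(2\cos z)^{-1}$. This decreases on $(0,\pi/12]$ and equals $\sqrt2$ at $\pi/12$.

Using (9), the monotonicity of $H$ and these two facts in turn, we obtain

$$\begin{aligned}
4p^2&\ge\mathrm E\,H\Big(\frac{t^2}{\sin^2\zeta_1}+\frac{t^2}{\sin^2\zeta_2}\Big)\ge\mathrm E\,H\Big(\frac{2t^2}{\sin^2\min(\zeta_1,\zeta_2)}\Big)\\
&\ge\mathrm E\,H\Big(\frac{2t^2}{\sin^2(\zeta/2)}\Big)\ge\mathrm E\,H\Big(\frac{t^2}{\sin^2(\zeta/3)}\Big)=6q.\qquad∎
\end{aligned}$$

*Proof of theorem 1.* Take $Q=\operatorname{sign}$, so that $R_g=\mathrm{Err}_g$. The case $m=0$ is trivial.

If $m=1$, then $v_g=\pm v$, and by (4) each sign has total weight 1/2. For any link,

$$\sum_gw_gQ\{\sigma(\xi_g-t)\}=\tfrac12\big[Q\{\sigma(1-t)\}-Q\{\sigma(1+t)\}\big]\le0. \tag{11}$$

Lemma 2 then applies with $\kappa=1$.

Let $m\ge2$, so that $\xi$ has no atoms. Put $F=\sum_g\nu_gI(\xi_g>t)$. Then $\mathrm EF=p$, and (5) with $\kappa=3/2$ reads

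$$\mathrm E(2F-1)_+\le p/3. \tag{12}$$

We choose $\nu$, independently of $t$, according to the angles $\phi_{gj}=\angle(v_g,v_j)$.

*Case 1: $\phi_{gj}\ge2\pi/3$ for some $g,j\in K$.* Put $\nu_g=\nu_j=1/2$. Then $(2F-1)_+=I(\xi_g>t,\ \xi_j>t)$. By lemma 3,

$$\mathrm E(2F-1)_+=\psi(\phi_{gj})\le q\le\tfrac23p^2\le p/3.$$

*Case 2: $\phi_{gj}<2\pi/3$ for all $g,j\in K$.* Put $\nu=w$. By (4),

$$\sum_{g,j}w_gw_j\cos\phi_{gj}=\Big\|\sum_gw_gv_g\Big\|^2=0.$$

Inequalities (6) and (7) give

$$\mathrm EF^2=\sum_{g,j}w_gw_j\psi(\phi_{gj})\le\frac p3+\frac{2q}3\le\frac p3+\frac{4p^2}9.$$

Therefore

$$\mathrm E(2F-1)^2=1-4p+4\mathrm EF^2\le\Big(1-\frac{4p}3\Big)^2.$$

By the Cauchy–Schwarz inequality,

$$\mathrm E(2F-1)_+=\tfrac12\{2p-1+\mathrm E|2F-1|\}\le\tfrac12\Big(2p-\frac{4p}3\Big)=\frac p3.$$

Thus (12) holds in both cases, and lemma 2 gives the first bound of the theorem.

The first term of (8) is $\Pr(\xi>t)\le1/2$, so $\max_g\mathrm{Err}_g(d^M)\le1/2$. By the first bound, a competitor can remove at most one third of this error, which gives the second bound. Example (2) with $\theta=\pi/2$ has errors 1/2 and 1/3, and attains both bounds. ∎

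## C. Proof of theorem 2

*Proof of lemma 4.* For $t\ge1$ both sides vanish. We may assume that $Q$ is continuous and $0<t<1$. To recover the general case, first let $t\downarrow0$ for continuous links. Then approximate $Q$ by the continuous saturating links $\operatorname{sign}(z)\min\{Q(|z|),n|z|\}$. Dominated convergence justifies both limits.

Put $Z=|\xi|$ and $f(x)=Q(x-t)_+$, so that $2\mathrm E\,Q(\xi-t)_+=\mathrm Ef(Z)$. Since $\sum_gw_g\xi_g=0$, for every $\lambda\ge0$,

$$2\,\mathrm E\Big\{\sum_gw_gQ(\xi_g-t)\Big\}_+\le2\,\mathrm E\{Q(\xi-t)-\lambda\xi\}_+=J(\lambda),$$

where

$$J(\lambda)=\mathrm E\{f(Z)-\lambda Z\}_++\mathrm E\{\lambda Z-Q(Z+t)\}_+ .$$

It suffices to find $\lambda\ge0$ with $J(\lambda)\le(1-1/\kappa_m)\mathrm Ef(Z)$. Note that $\kappa_m\ge1$, because the integrand in (3) is increasing. Note also that $Q(x+t)/x$ is nonincreasing in $x>0$, because $x\mapsto Q(x+t)$ is concave and nonnegative.

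The density of $Z$ is proportional to $(1-x^2)^{(m-3)/2}$ on $(0,1)$. Hence

$$\tau(x)=\frac{\mathrm E\{ZI(Z>x)\}}{\mathrm EZ}=(1-x^2)^{(m-1)/2}.$$

Define $\Gamma(x)\in(x,1)$ by $\tau\{\Gamma(x)\}=\tau(x)/2$, and put $\ell(x)=f(x)/x$.

*Case 1: $\ell\{\Gamma(x)\}\ne\ell(x)$ for all $x\in[t,1)$.* Since $\ell(t)=0<\ell\{\Gamma(t)\}$, continuity gives $\ell\{\Gamma(x)\}>\ell(x)$ throughout $[t,1)$. The iterates of $\Gamma$ converge to 1, so $\ell(x)\le\ell(1)$ on $[t,1]$. Take $\lambda=\ell(1)$. The first term of $J(\lambda)$ vanishes. So does the second, because $Q(x+t)/x\ge Q(1+t)\ge\lambda$ on $(0,1]$.

*Case 2: $\ell(a)=\ell(a')$ for some $a\in[t,1)$ and $a'=\Gamma(a)$.* Let $\lambda$ be this common value. The function $f(x)-\lambda x$ is concave on $[t,1]$, vanishes at $a$ and $a'$, and is nonpositive on $[0,t]$. It is therefore nonnegative on $[a,a']$ and nonpositive elsewhere in $[0,1]$.

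For $0<x\le a'$, we have $Q(x+t)/x\ge Q(a'+t)/a'\ge\lambda$. For $x>a'$, we have $\{\lambda x-Q(x+t)\}_+\le\lambda x-f(x)$. Thus

$$J(\lambda)\le\mathrm E[\{f(Z)-\lambda Z\}I(a<Z\le a')]+\mathrm E[\{\lambda Z-f(Z)\}I(Z>a')].$$

The terms in $\lambda$ cancel by the definition of $\Gamma$. Put $\eta=\Pr(Z>a')/\Pr(Z>a)$. Since $f$ is nondecreasing,

$$J(\lambda)\le\mathrm E\{f(Z)I(Z>a)\}-2\,\mathrm E\{f(Z)I(Z>a')\}\le(1-2\eta)\,\mathrm E\{f(Z)I(Z>a)\}. \tag{13}$$

It remains to show that $2\eta\ge1/\kappa_m$. Put $k=2/(m-1)$. The substitution $y=\tau(x)$ gives

$$\Pr(Z>a)=\mathrm EZ\int_0^{\tau(a)}(1-y^k)^{-1/2}\,dy.$$

With $r=\tau(a)^k\le1$ and $\omega_r(y)=(1-ry^k)^{-1/2}$, it follows that

$$\eta=\frac{\int_0^{1/2}\omega_r(y)\,dy}{\int_0^1\omega_r(y)\,dy}.$$

The ratio $\omega_r/\omega_1$ is nonincreasing in $y$. After normalization, $\omega_r$ therefore gives at least as much mass to $(0,1/2)$ as $\omega_1$ does. By (3), this says that $\eta\ge1/(2\kappa_m)$. Substitution in (13) completes the proof. ∎

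*Proof of theorem 2.* (a) Every unit vector $\beta$ satisfies $\min_g\beta^T\beta_g\le\beta^Tb\le\cos\theta$. By lemma 1,

$$\min_g\mathrm{VD}_g(d_{\beta,c})\le V(\theta,c).$$

If $b\ne0$, equality holds at $\beta^M$ by (1). This proves the assertion for fixed $c$.

Now fix $g\in K$. Let $u=\beta^M$ if $b\ne0$, and let $u$ be a unit vector orthogonal to $\beta_g$ otherwise. In both cases $V(\theta,c)=\mathrm{VD}_g(d_{u,c})$.

Given $u^TX$, the variable $T=b^TX+c_0$ is fixed, and $W=(\beta_g-b)^TX$ is symmetric about zero. Hence

$$\mathrm E\{C_g(X)\mid u^TX\}=\tfrac12\,\mathrm E\{Q(T+|W|)+Q(T-|W|)\mid u^TX\}.$$

Because $Q$ is odd and nondecreasing, this is nonnegative when $T>0$ and nonpositive when $T\le0$. So $d^M$ maximizes $\mathrm{VD}_g$ among all functions of $u^TX$. By lemma 1,

$$V(\theta,c)\le\mathrm{VD}_g(d^M)=\min_j\mathrm{VD}_j(d^M),$$

which proves (a).

(b) The case $m=0$ is trivial, and the case $m=1$ follows from (11) and lemma 2. For $m\ge2$, each $Q(\sigma\,\cdot)$ is saturating. Lemma 4 gives (5) with $\nu=w$ and $\kappa=\kappa_m$, and lemma 2 applies.

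(c) Direct integration gives $\kappa_2=(\pi/2)/(\pi/3)=3/2$ and $\kappa_3=1/(2-\sqrt2)=1+2^{-1/2}$. Sharpness of $\kappa_2$ follows from example (2) with the sign link.

For general $m$, put $x=-\log y$. The ratio

$$\frac{\omega_1(y)}{(-\log y)^{-1/2}}=\Big(\frac{x}{1-e^{-kx}}\Big)^{1/2}$$

increases in $x$, and hence decreases in $y$. The comparison used in lemma 4 gives

$$\frac1{2\kappa_m}\ge\frac{\int_0^{1/2}(-\log y)^{-1/2}\,dy}{\int_0^1(-\log y)^{-1/2}\,dy}=2\{1-\Phi(\sqrt{2\log2})\}>0.239.$$

Thus $\kappa_m<2.1$. ∎

## D. Remaining proofs

*Proof of theorem 3.* By sphericity, $\Psi(\|\beta_\nu\|,c_\nu)=\mathrm E\{\sum_g\nu_gC_g(X)\}_+$, which is convex and continuous in $\nu$. Put $\bar C=\bar\beta^TX+\bar c$. For every regime $d$,

$$\min_g\mathrm{VD}_g(d)\le\mathrm E\{\bar C\,d(X)\}\le\mathrm E\,\bar C_+ . \tag{14}$$

If $(\bar\beta,\bar c)=0$, then $\bar d=0$ attains this bound.

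Otherwise $\Pr(\bar C=0)=0$. The derivative of the objective at $\bar\nu$ towards the $g$th vertex is nonnegative. By dominated convergence, this means that

$$\mathrm E[\{C_g(X)-\bar C\}I(\bar C>0)]\ge0.$$

Hence $\mathrm{VD}_g(\bar d)\ge\mathrm E\,\bar C_+$ for all $g$, and $\bar d$ attains (14). Equality in the second step of (14) forces $d=\bar d$ almost surely. This proves (a).

For a unit vector $\beta$, sphericity gives $\mathrm E\{Xd_{\beta,c}(X)\}=\mu(c)\beta$, where $\mu(c)\ge0$. Therefore

$$\mathrm{VD}_g(d_{\beta,c})=\mu(c)\beta^T\beta_g+P(c)c_g.$$

Averaging with the weights $\bar\nu$ bounds the objective in (b) by $\mu(c^*)\|\bar\beta\|+P(c^*)\bar c=\mathrm E\,\bar C_+$. By (a), the vector $\bar\beta/\|\bar\beta\|$ attains this bound.

Finally, $\Psi(r,c_0)$ is even and convex in $r$, so it is nondecreasing for $r\ge0$. With a common intercept we may therefore take $\bar\beta=b$, which proves (c). ∎

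*Proof of theorem 4.* For orthogonal unit vectors $u,v$ and $\lambda>0$, take $\beta_1=u+\lambda v$ and $\beta_2=u-\lambda v$. Then (A2) holds for any common intercept $c_0$, we have $b=u$, and

$$\min_g\mathrm{VD}_g(d^M)=\mathrm E(u^TX+c_0)_+-\lambda\,\big|\mathrm E\{v^TX\,I(u^TX>-c_0)\}\big|.$$

Suppose that this is nonnegative for all choices of $u,v,\lambda,c_0$. Letting $\lambda\to\infty$ shows that the last expectation is always zero. Hence $\mathrm E(v^TX\mid u^TX)=0$ for all orthogonal $u$ and $v$.

This condition implies sphericity (Eaton, 1986). Indeed, the characteristic function $\chi$ of $X$ satisfies

$$v^T\nabla\chi(ru)=i\,\mathrm E\big(v^TXe^{iru^TX}\big)=0,$$

so it is constant on spheres. This contradicts the hypothesis. ∎

*Proof of proposition 1.* (a) Put $S=\sum_gQ(v_g^TX)$ and $d=I(S>0)$. At $\theta=\pi/2$, symmetry gives $\mathrm{VD}_g(d)=\mathrm E|S|/6$ for each $g$. If this were zero, then $Q(x)+Q(y)=Q(x+y)$ for almost every $(x,y)$. The distributional derivative of $Q$ would be constant, and the monotone function $Q$ would be linear. Thus $\mathrm E|S|>0$.

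As $\theta\uparrow\pi/2$, we have $Q(\beta_g^TX)\to Q(v_g^TX)$ almost surely. The convergence also holds in $L^1$, because these variables have a common integrable law. Hence $\mathrm{VD}_g(d)\to\mathrm E|S|/6$. Meanwhile,

$$\mathrm{VD}_g(d^M)\to\mathrm E\{Q(v_g^TX)I(u^TX>0)\}=0.$$

(b) Let $X$ be uniform on the unit circle. Take $\beta_g=v_g$, $c_0=0$ and $Q(z)=\operatorname{sign}(z)|z|^n$. Then $d^M=0$, and

$$R_g(d^M)\ge0.9^n\Pr(X^{(1)}>0.9).$$

Let $d$ follow the group with the largest $|v_j^Tx|$. If it errs in group $g$, then $2|v_g^Tx|\le|(v_g-v_j)^Tx|\le\sqrt3$. Therefore $R_g(d)\le(\sqrt3/2)^n$, and the ratio of the regrets diverges as $n\to\infty$.

(c) For every regime $d$, the triangle inequality gives $\mathrm{Err}_g(d_1)\le\mathrm{Err}_1(d)+\mathrm{Err}_g(d)$. This proves the upper bound.

For the lower bound, let $X$ be uniform on the unit circle. Let $J_1,J_2,J_3$ be consecutive arcs of probability 1/8 each. Let the three groups benefit from treatment on $J_1$, on $J_3$, and on $J_1\cup J_2\cup J_3$, respectively. Each of these arcs is shorter than a semicircle, so it has the form $\{\beta_g^Tx-1>0\}$. Treating on $J_1\cup J_3$ has error 1/8 in every group.

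A linear regime treats on an arc. Let $x_i$ be eight times the probability of its intersection with $J_i$, and let $y$ be eight times the probability of its remaining part. Eight times its three errors are

$$1-x_1+x_2+x_3+y,\qquad 1+x_1+x_2-x_3+y,\qquad 3-x_1-x_2-x_3+y.$$

If $x_1$ and $x_3$ are both positive, then $x_2=1$ or $y=5$, and the first two quantities average at least 2. If $x_3=0$, the last two average $2+y$. The case $x_1=0$ is symmetric. Every linear regime therefore has worst-group error at least 1/4. ∎

*Proof of corollary 1.* Normalize the $\beta_g$. Write $\cos\theta=\|b\|$ and $\cos\hat\theta=\|\hat b\|$, with both angles in $[0,\pi/2]$. The worst-group error of $d^M$ is $\theta/\pi$.

We claim that $\hat\theta\le\theta+\delta$. This is immediate if $\theta+\delta\ge\pi/2$. Otherwise it follows from $\|\hat b\|\ge\hat b^T\beta^M\ge\cos(\theta+\delta)$.

If $\hat b\ne0$, then (1), applied to the estimates, gives $\angle(\hat b,\beta_g)\le\hat\theta+\delta$ for all $g$. If $\hat b=0$, the error of $\hat d^M$ is $1/2=\hat\theta/\pi$. In both cases its worst-group error is at most $(\theta+2\delta)/\pi$, and Theorem 1 completes the proof. ∎
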